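\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ran}{ran}

\title{Elementary Proofs for the Douglas--Rachford Method\\ on Ellipses and $p$-Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borwein, Lindstrom, Sims, Schneider and Skerritt showed that the Douglas--Rachford method converges locally wherever a line crosses an ellipse, a smooth arc of a $p$-sphere, or another smooth hypersurface transversally. We derive this in a few lines from Rolle's theorem and the Lagrange multiplier rule. The proof needs one continuous derivative, gives the exact rate in the plane, and yields an explicit disc of convergence for the ellipse. We also give short, self-contained proofs of their two theorems on infeasible problems, one of which needs a corrected hypothesis in infinite dimensions.
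\end{abstract}

\section{Introduction and Preliminaries}\label{sec:intro}

The method of Douglas and Rachford \cite{DR}, in the form given to it by Lions and Mercier \cite{LM}, looks for a common point of two nonempty closed subsets $A,B$ of a real Hilbert space $H$ by reflecting in each of them in turn. Write $P_C(x)$ for the set of points of $C$ nearest to $x$, and put $R_C:=2P_C-I$.

\begin{definition}[Douglas--Rachford Method]
Let $T_{A,B}:=\frac12(I+R_BR_A)$. Thus $x^+\in T_{A,B}(x)$ means that
\begin{equation}\label{eq:step}
x-x^+=a-b\quad\text{for some}\quad a\in P_A(x),\quad b\in P_B(2a-x).
\end{equation}
A \emph{Douglas--Rachford sequence} is a sequence with $x_{n+1}\in T_{A,B}(x_n)$ for all $n\ge0$. We write $a_n,b_n$ for the points used in step $n$, and call the $a_n$ \emph{shadows}.
\end{definition}

For a line and a sphere, Borwein and Sims \cite{BS} proved local convergence and Benoist \cite{Benoist} settled the global question. Borwein, Lindstrom, Sims, Schneider and Skerritt \cite{BLSSS} found by experiment that ellipses and $p$-spheres can have attracting periodic orbits, so that no such global result should be expected for them. Their main convergence result \cite[Section 4]{BLSSS} is that transversal feasible points still attract. Its proof differentiates the projection by inverting the Jacobian of a Lagrange system, computes the eigenvalues of the linearized iteration, and applies Perron's stability theorem.

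Other proofs are available. Dao and Tam \cite{DT} treat graphs of twice strictly differentiable functions, linearizing $T^{-1}$ and applying an inverse function theorem. Hesse and Luke \cite{HL} and Phan \cite{Phan} avoid linearization and cover a much larger class of sets. They combine two estimates: an approximate firm nonexpansiveness, obtained from superregularity, and a lower bound on the step length, obtained from the theorem that transversality implies linear regularity.

In Section~\ref{sec:local} we keep this two-estimate scheme, but read both estimates off one exact formula. Coordinate formulas for a step also appear in \cite{DT}, where the affine set is the horizontal axis. Here we make the line the \emph{vertical} axis, so that transversality just says that the hypersurface has finite slope. No derivative of a projection, eigenvalue computation, stability theorem or regularity theory is then needed.

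The paper \cite{BLSSS} has two further theorems, both for disjoint sets: the iterates diverge linearly, and for boundaries of convex sets the shadows converge. The second is obtained there from a theorem of Bauschke and Moursi \cite{BM}, which in turn rests on \cite{BCL}. In Section~\ref{sec:infeasible} we prove both directly.

\subsection{Notation}

We write $\co$, $\cl$ and $\partial$ for convex hull, closure and boundary, and $d(A,B)$ for the distance between two sets. For $\beta\ge1$ and $p>0$, the ellipse and the $p$-sphere are
\[
E_\beta:=\{z\in\R^2: z_1^2+z_2^2/\beta^2=1\},\qquad
S_p:=\{z\in\R^2: |z_1|^p+|z_2|^p=1\}.
\]
Where nearest points are not unique, our statements hold for every choice of them.

\subsection{Two facts about projections}

Let $a\in P_C(x)$. If $C$ coincides near $a$ with the zero set of a $C^1$ function $g$ and $\nabla g(a)\neq0$, then $x-a$ is a multiple of $\nabla g(a)$. This is the Lagrange multiplier rule. If instead $C$ is closed and convex, then every $x$ has exactly one nearest point $a$, and
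\begin{equation}\label{eq:proj}
\ip{x-a}{a-c}\ge0\quad\text{for all }c\in C;
\end{equation}
see \cite[Theorem 3.14]{BC}.

\section{Local Convergence to a Feasible Point}\label{sec:local}

\begin{theorem}\label{thm:local}
Let $K\subseteq H$ be closed, let $L$ be a line, and let $f\in K\cap L$. Suppose that $K$ coincides near $f$ with the zero set of a real $C^1$ function $g$, and that $\nabla g(f)$ is not orthogonal to $L$. Let $\theta\in(0,\pi/2]$ be the angle between $L$ and the tangent hyperplane to $K$ at $f$. Then for each $\kappa\in(\cos\theta,1)$ there is a $\delta>0$ such that
\[
\|x^+-f\|\le\kappa\|x-f\|\quad\text{whenever }\|x-f\|<\delta\text{ and }x^+\in T_{K,L}(x).
\]
In particular, $\|x_n-f\|\le\kappa^n\|x_0-f\|$ for every Douglas--Rachford sequence with $\|x_0-f\|<\delta$.
\end{theorem}

\begin{proof}
Choose coordinates with $f=0$, $H=L^\perp\times\R$ and $L=\{0\}\times\R$. On a small open ball $N$ of radius $\rho$ about $0$, the set $K$ is given by $g=0$, and $\nabla g(z)$ is a nonzero multiple of $(-m(z),1)$. The slope $m\colon N\to L^\perp$ is continuous and $\|m(0)\|=\cot\theta$. Put
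\[
M:=\sup_{z\in N}\|m(z)\|,\qquad \omega:=\sup_{z,z'\in N}\|m(z)-m(z')\|,
\]
and take $\rho$ small enough that $\omega<1$.

Let $\|x\|<\rho/2$, and let $a=(t,u)$ and $b$ be as in \eqref{eq:step}. Since $0\in K$ we have $\|x-a\|\le\|x\|$, so $a\in N$. As $g(0)=g(a)=0$, Rolle's theorem gives a point $z$ of the segment $[0,a]$ with $\ip{\nabla g(z)}{a}=0$, that is, $u=\ip{m(z)}{t}$. The multiplier rule gives $x-a=s(-m(a),1)$ for some $s\in\R$. Hence $b=(0,u-s)$, and
\begin{equation}\label{eq:key}
\Delta:=x-x^+=(t,s),\qquad x^+=\bigl(-s\,m(a),\ \ip{m(z)}{t}\bigr).
\end{equation}
From this we read off
\[
\|x^+\|\le M\|\Delta\|,\qquad
2|\ip{x^+}{\Delta}|=2\bigl|s\ip{m(z)-m(a)}{t}\bigr|\le\omega\|\Delta\|^2 .
\]
Expanding $\|x\|^2=\|x^++\Delta\|^2$, we obtain
\begin{equation}\label{eq:contract}
M^2\|x\|^2\ \ge\ M^2\|x^+\|^2+(1-\omega)M^2\|\Delta\|^2\ \ge\ (M^2+1-\omega)\|x^+\|^2 .
\end{equation}
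As $\rho\to0$ we have $M\to\cot\theta$ and $\omega\to0$, so $M^2/(M^2+1-\omega)\to\cos^2\theta$. Thus $\delta=\rho/2$ works for small $\rho$.
\end{proof}

\begin{remark}
In the plane the rate is exact. There $m$ is a scalar, so \eqref{eq:key} gives $\|x^+\|=(\cot\theta+o(1))\|\Delta\|$ and $\ip{x^+}{\Delta}=o(\|\Delta\|^2)$ as $x\to f=0$. Hence $\|x^+\|/\|x\|\to\cos\theta$, which is the known rate for two lines \cite{BCNPW}.
\end{remark}

\subsection{The case of an ellipse and a line}

Theorem~\ref{thm:local} applies at both feasible points of any secant of $E_\beta$. Tangent lines must be excluded: if $L$ is tangent at $f$, then each $x$ on the outward normal ray has $a=b=f$ and so is fixed. Because \eqref{eq:contract} requires only $\omega<1$, it also tells us how close to $f$ it suffices to start.

\begin{corollary}
If $L$ crosses $E_\beta$ at $f$ at an angle $\theta>0$, then the iterates of $T_{E_\beta,L}$ converge linearly to $f$ from every $x_0$ with $\|x_0-f\|<\sin^2\theta/(10\beta)$.
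\end{corollary}

\begin{proof}
Let $Q=\operatorname{diag}(1,\beta^{-2})$, so that $\nabla g(z)=2Qz$, $\|Q\|=1$ and $\|Qf\|\ge1/\beta$. Put $\varepsilon=\frac15\sin^2\theta$ and $\rho=\varepsilon/\beta$. For $\|z-f\|<\rho$, the vector $w=Qz/\|Qf\|$ lies in the disc of radius $\varepsilon$ about the unit normal at $f$. Write $w_1,w_2$ for components across and along $L$. On that disc $\|w\|\le\frac65$ and $|w_2|\ge\frac45\sin\theta$. So the slope $-w_1/w_2$, as a function of $w$, has gradient of norm $\|w\|/w_2^2\le15/(8\sin^2\theta)$. Multiplying by the diameter $2\varepsilon$ gives $\omega\le\frac34$, and \eqref{eq:contract} applies.
\end{proof}

\subsection{Line and $p$-sphere}

Take $g(z)=|z_1|^p+|z_2|^p-1$. For $p>1$ this function is $C^1$ with nonzero gradient on $S_p$, so Theorem~\ref{thm:local} applies at every transversal intersection. This includes the points on the axes when $1<p<2$, where $g$ has no second derivative. For $0<p\le1$ the theorem applies at every transversal intersection other than the four nonsmooth points, which are also excluded in \cite{BLSSS}.

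\section{Global Behavior in Infeasible Cases}\label{sec:infeasible}

\subsection{Divergence of the iterates}

The proof of \cite[Theorem 2]{BLSSS} is already brief. We follow its idea that every step lies in $A-B$, with a vector of least norm in place of a separating functional.

\begin{theorem}\label{thm:diverge}
Let $\gamma:=d(\co A,\co B)$. Every Douglas--Rachford sequence for $A,B$ satisfies
\[
\|x_{n+1}-x_n\|\ge d(A,B)\qquad\text{and}\qquad\|x_n-x_0\|\ge n\gamma .
\]
If one of $A,B$ is compact and their closed convex hulls are disjoint, then $\gamma>0$. In that case $\|x_n\|\to\infty$ at least linearly, in steps of length at least $d(A,B)$.
\end{theorem}

\begin{proof}
By \eqref{eq:step}, $x_n-x_{n+1}\in A-B$, which gives the first inequality. Let $v$ be the point of $\cl(\co A-\co B)$ nearest to $0$, so that $\|v\|=\gamma$. By \eqref{eq:proj}, $\ip{x_n-x_{n+1}}{v}\ge\|v\|^2$. Summing,
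\begin{equation}\label{eq:drift}
\ip{x_0-x_n}{v}\ge n\|v\|^2 ,
\end{equation}
which gives the second. Finally, the closed convex hull of a compact set is compact, and so has positive distance from any closed set disjoint from it.
\end{proof}

\begin{corollary}
If a line $L\subset\R^2$ misses $K=E_\beta$ or $K=S_p$, then the iterates of $T_{K,L}$ satisfy $\|x_n-x_0\|\ge n\,d(K,L)$, where $d(K,L)>0$.
\end{corollary}

\begin{proof}
Being compact and connected, $K$ lies in a closed half-plane at distance $d(K,L)>0$ from $L$. Hence so does $\co K$, and $\gamma=d(K,L)$.
\end{proof}

\begin{remark}\label{rem:sharp}
Theorem~\ref{thm:diverge} differs from the treatment in \cite{BLSSS} in two ways. Both changes are necessary.

(i) The proof in \cite{BLSSS} asserts growth of $\|x_n\|$ at rate $d(A,B)$. That number bounds the step length, but not in general the rate of growth. For $A=\{(1,-1),(-1,-1)\}$ and $B=\{0\}$, the points $x_n=((-1)^n/2,\,n)$ form a Douglas--Rachford sequence. Here $\|x_n\|/n\to1=\gamma$, while $d(A,B)=\sqrt2$.

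(ii) The hypothesis in \cite{BLSSS} does not close the convex hull of the compact set. In finite dimensions that hull is already closed, and the hypotheses agree. In infinite dimensions the closure is needed. Let $e_0,e_1,\dots$ be orthonormal, and put
\[
c_k=e_0+2^{-k}e_k\quad(k\ge1),\qquad z=-\sum_{k\ge1}2^{-k}c_k,\qquad
A=\{z,e_0,c_1,c_2,\dots\},\qquad B=\{0\}.
\]
Then $A$ is compact. A finite convex combination of its points has infinitely many nonzero coordinates if it uses $z$, and has $e_0$-coordinate $1$ otherwise. So $\co A$ misses $B$. On the other hand, $z+\sum2^{-k}c_k=0$ shows that for each $n$ some $a\in A$ has $\ip{x_n}{a}\ge0$. As in the classical perceptron estimate,
\[
\|x_{n+1}\|^2=\|x_n-a_n\|^2\le\|x_n-a\|^2\le\|x_n\|^2+2 .
\]
Thus $\|x_n\|=O(\sqrt n)$, and linear divergence fails.
\end{remark}

\subsection{Convergence of the shadows}

The case $A=\partial U$, $B=\partial V$ of the next result is \cite[Theorem 3]{BLSSS}, stated there with weak convergence. The opening reduction to convex sets is taken from that paper. After it, we remove the drift by passing to $x_n+nv$, as in \cite{BCL,BM}, and apply to the shifted sequence the Lyapunov function that Svaiter \cite{Svaiter,Svaiter2} used for consistent problems. The last step is Opial's argument \cite{Opial}. With this combination, one inequality replaces both the cluster point theorem of \cite{BCL} and the Fej\'er monotonicity principle of \cite{BM}.

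\begin{theorem}\label{thm:shadow}
Let $U,V\subseteq H$ be disjoint nonempty closed convex sets, one of them compact, and let $v$ be the point of least norm in the closed convex set $U-V$. Let $A,B$ be closed sets with $\partial U\subseteq A\subseteq U$ and $\partial V\subseteq B\subseteq V$, and let $(x_n)$ be a Douglas--Rachford sequence for $A,B$. Then $x_n-x_{n+1}\to v$, and $(a_n)$ converges in norm to a point of $A\cap(v+B)$. Moreover, $v$ is the unique point of least norm in each of $\cl\ran(I-T_{A,B})$ and $\cl\ran(I-T_{U,V})$.
\end{theorem}

\begin{proof}
Fix $e$ in the nonempty set $F:=U\cap(v+V)$. For $u\in U$ and $w\in V$, both $u-(e-v)$ and $e-w$ lie in $U-V$, so \eqref{eq:proj} gives
\begin{equation}\label{eq:slab}
\ip{u-e}{v}\ \ge\ 0\ \ge\ \ip{w+v-e}{v}.
\end{equation}
Since $v\ne0$, this shows that $e\in\partial U$ and $e-v\in\partial V$. Thus $F=A\cap(v+B)$.

The steps $x_n-x_{n+1}$ lie in $U-V$, so \eqref{eq:drift} holds as before, and $\ip{x_n-e}{v}<0$ for all large $n$. We consider only such $n$. By \eqref{eq:slab}, $x_n\notin U$. Also $\ip{2a_n-x_n-e}{v}=2\ip{a_n-e}{v}-\ip{x_n-e}{v}>0$, so $2a_n-x_n\notin V$. An exterior point projects onto the boundary, and therefore $a_n=P_U(x_n)$ and $b_n=P_V(2a_n-x_n)$.

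Now put
\[
p_n:=a_n-e,\qquad q_n:=b_n+v-e,\qquad r_n:=x_n+nv-a_n,
\]
so that \eqref{eq:step} reads $p_{n+1}+r_{n+1}=q_n+r_n$. By \eqref{eq:proj} and \eqref{eq:slab},
\begin{align*}
\ip{r_n}{p_n}&=\ip{x_n-a_n}{p_n}+n\ip{v}{p_n}\ge0,\\
\ip{p_n-q_n-r_n}{q_n}&=\ip{2a_n-x_n-b_n}{q_n}-(n+1)\ip{v}{q_n}\ge0 .
\end{align*}
Using the first inequality at $n+1$ and the second at $n$, we get
\begin{equation}\label{eq:lyap}
\begin{split}
\|p_{n+1}\|^2+\|r_{n+1}\|^2&\le\|q_n+r_n\|^2+2\ip{p_n-q_n-r_n}{q_n}\\
&=\|p_n\|^2+\|r_n\|^2-\|p_n-q_n\|^2 .
\end{split}
\end{equation}
Hence $\|a_n-e\|^2+\|r_n\|^2$ converges for each $e\in F$, and $p_n-q_n=a_n-b_n-v\to0$. The latter says that $x_n-x_{n+1}\to v$.

Since $U$ or $V$ is compact, it follows that $(a_n)$ is relatively compact and that its cluster points lie in $F$. Let $e,e'$ be two of them. As $r_n$ does not depend on $e$, the difference $\|a_n-e\|^2-\|a_n-e'\|^2$ converges. Its limit is $-\|e-e'\|^2$ along one subsequence and $\|e-e'\|^2$ along another. So $e=e'$, and $(a_n)$ converges.

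Finally, $\cl\ran(I-T_{A,B})$ lies in $U-V$ and contains $v=\lim(x_n-x_{n+1})$, so $v$ is its unique point of least norm. The choice $A=U$, $B=V$ gives the same for $T_{U,V}$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:lyap} also proves the theorem of Bauschke and Moursi \cite{BM}: if $A=U$ and $B=V$ are any closed convex sets whose distance is attained, then $(a_n)$ converges weakly to a point of $F$. Indeed, no reduction to convex sets is then needed, and \eqref{eq:lyap} shows that $(a_n)$ is bounded and $a_n-b_n\to v$. The weak cluster points lie in $F$ because $U$ and $V$ are weakly closed. They coincide as above, since $y\mapsto\|y-e\|^2-\|y-e'\|^2$ is affine and weakly continuous.
\end{remark}

\subsection{Closing Remarks}

The local argument shows that the distance to a feasible point is itself a Lyapunov function, provided the slope of the hypersurface varies by less than $1$ on a ball twice as large. It says nothing about starting points farther away, where the periodic orbits observed in \cite{BLSSS} lie.

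\end{document}
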